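# Convexification of Single-Use Constraints by Interval Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract** A constraint is single-use if it is built from continuous operations of one or two arguments and mentions each variable once. We show that, over a box, one can separate over its convex hull to accuracy $\varepsilon$ with a number of exact interval operations that is polynomial in the length of the expression and in $1/\varepsilon$. This number does not depend on the operations or on the bounds. For fixed depth and accuracy, we also construct a linear relaxation of polynomial size. When the depth is unrestricted, we show that formulations of quasi-polynomial size have unbounded gap in the worst case.

---

Let $X=[0,1]^n$; any other compact box can be rescaled. A *single-use system* is a rooted binary tree with $n$ leaves in which each node $v$ carries a closed interval $B_v\subseteq\mathbb R$ and a continuous operation $\varphi_v$. At leaf $i$, the operation is defined on $[0,1]$, and we set
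$$f_i=\varphi_i(x_i),\qquad S_i=\{x_i\in[0,1]\mid f_i(x_i)\in B_i\}.$$
At a node $v$ with children $v'$ and $v''$, the operation is defined on $B_{v'}\times B_{v''}$, and we set
$$f_v=\varphi_v(f_{v'},f_{v''}),\qquad S_v=\{x\in S_{v'}\times S_{v''}\mid f_v(x)\in B_v\}.$$
At the root we write $f$ and $S$. Each $S_v$ is compact. Since $B_v$ may be a line, a half-line, a segment or a point, a system may impose an inequality or an equation on any subexpression. A univariate operation can be merged into the preceding operation or given a dummy second variable.

**Theorem 1** *Consider a single-use system.*

*(a) Let $\kappa(x)=\sum_i\kappa_i(x_i)$, where every sublevel set of $\kappa_i:[0,1]\to\mathbb R$ is a closed interval or is empty. For $x\in S_v$, restrict the sum to the leaves below $v$. Then, for all $v$ and $\beta$, the set*
$$J_v(\beta)=\{f_v(x)\mid x\in S_v,\ \kappa(x)\le\beta\}$$
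*is a compact interval or is empty.*

*(b) For $t\in\mathbb R$, let $S^=$, $S^\le$ and $S^\ge$ be the subsets of $S$ on which $f=t$, $f\le t$ and $f\ge t$. Then, for every nonempty compact convex set $C$,*
$$\operatorname{conv}(S^=)+C=\big(\operatorname{conv}(S^\le)+C\big)\cap\big(\operatorname{conv}(S^\ge)+C\big).$$

*Proof* The function $\kappa$ is lower-semicontinuous, so $J_v(\beta)$ is compact. We prove (a) by induction. At a leaf, $J_i(\beta)$ is the intersection of $B_i$ with a continuous image of an interval. At any other node,
$$J_v(\beta)=B_v\cap\varphi_v\Big(\bigcup_{\beta'+\beta''=\beta}J_{v'}(\beta')\times J_{v''}(\beta'')\Big).\tag{1}$$
We may assume that $S_{v'}$ and $S_{v''}$ are nonempty. Let $x'$ and $x''$ minimize $\kappa$ over them. By induction, each nonempty set in the union is a rectangle, and each contains the point $(f_{v'}(x'),f_{v''}(x''))$. The union is therefore connected. Its image is an interval, and so is $J_v(\beta)$.

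Both sides of (b) are empty if $S^\le$ or $S^\ge$ is empty. Otherwise, fix $c$, and let $\mu^=,\mu^\le,\mu^\ge$ be the infima of $c^Tx$ over the three sets. Apply (a) with $\kappa(x)=c^Tx$ and $\beta=\max\{\mu^\le,\mu^\ge\}$. The interval at the root contains a value that is at most $t$ and one that is at least $t$, so it contains $t$. Hence $\mu^==\beta$. A point $x$ of the right-hand side thus satisfies $c^Tx\ge\mu^=+\min_{z\in C}c^Tz$ for every $c$, and so belongs to the left-hand side. The other inclusion is immediate. □

## 1 Convex Hull of Single-Use Constraints: Motivation

Tawarmalani and Richard [17] proved the identity in Theorem 1(b), with $C=\{0\}$, for any continuous function over a convex set. Here the domain $S$ may have exponentially many components, and the tree structure replaces convexity.

They also showed that an inequality $f(x)\ge g(y)$ can be convexified one side at a time under a homogeneity assumption, and they applied this to inequalities between monomials. Their Example 1 shows that, in general, transforming the two sides separately does not give the convex hull. This leaves open whether the convex hull of a constraint can be recovered from its parts when the parts have no special structure. Our main result shows that it can, to any accuracy, as long as the parts share no variables.

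An *interval operation* returns the range of some $\varphi_v$ over a given compact interval or rectangle in its domain. On request, it also returns a point there at which a given value of this range is attained. We count exact interval operations and real arithmetic operations at unit cost, and we make no claim about bit complexity.

**Theorem 2** *Consider a single-use system, a point $\bar x\in X$, and $0<\varepsilon<1$. With $O(n^4\varepsilon^{-4}\log 2n)$ operations, one can find either*

*(i) a linear inequality that is valid for $S$ and is violated by $\bar x$, or*

*(ii) a convex combination $y$ of explicitly given points of $S$ such that $\|\bar x-y\|_\infty\le\varepsilon$ and, if $\bar x$ is in the interior of $X$,*
$$\bar x\in(1-\varepsilon)y+\varepsilon X.\tag{2}$$

The proof is given in Section 2. By (2), an interior point that is not cut off satisfies, for every $c$,
$$c^T\bar x\ \ge\ (1-\varepsilon)\min_{x\in S}c^Tx+\varepsilon\min_{x\in X}c^Tx .$$
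In this sense, the cuts close a fraction $1-\varepsilon$ of the gap between the box and the convex hull in every direction.

The theorem assumes no monotonicity, convexity or modulus of continuity. It applies, for instance, to
$$\prod_i x_i^{a_i}\ \ge\ \alpha\prod_j y_j^{b_j}+\lambda$$
and to the corresponding equation, with arbitrary real exponents, over any compact box on which the factors are continuous. Either monomial may also be bounded. Unlike the results of [17], the theorem requires bounded variables and does not give closed forms.

Moore [14] showed that interval arithmetic computes the exact range of a single-use expression. Theorem 2 shows that the same operations also give the convex hull of its level sets, to any accuracy. Factorable and composite relaxations [13, 11] work on the same tree, but do not give the convex hull in general. Recent schemes based on voxelization [19] and on decision diagrams [6] apply to general constraints and converge as a partition is refined. Approximation schemes are also known for dynamic programs with monotone or convex structure [10].

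The closest quantitative result that we know is due to Bienstock and Muñoz [4]. For polynomial systems of degree $\pi$ and treewidth $\omega$, they construct linear programs of size $O((2\pi/\varepsilon)^{\omega+1}n\log(\pi/\varepsilon))$. Their setting allows repeated variables, but each constraint may be violated by $\varepsilon$ times the norm of its coefficients. Such a guarantee does not control the distance to the convex hull.

*Example 1* The inequality $x_1^{2^k}\le x_2^{2^k}$ can be written with $2k$ squarings, as a quadratic system of treewidth one with coefficients $\pm1$. Over $[0,1]^2$, it states that $x_1\le x_2$. The point $(\frac12,0)$ is at $\ell_\infty$-distance $\frac14$ from this set, but violates the inequality by only $2^{-2^k}$. The feasibility tolerance must therefore be doubly exponentially small to exclude it. Theorem 2 cuts it off with $O(k^4\log 2k)$ operations. □

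It is natural to ask whether the cuts can be replaced by one compact formulation. In Section 3, we show that they can for fixed depth and fixed $\ell_\infty$-accuracy. In Section 4, we show that they cannot in general.

## 2 Budget Decomposition

We discretize the objective and keep the values of all subexpressions exact. Theorem 1(a) makes this possible, because the values that are attainable within a budget are described by two numbers. The rounding of costs follows the knapsack algorithm of Ibarra and Kim [12]. Formulas similar to (1) are used in fuzzy arithmetic [7].

**Proposition 1** *Consider a single-use system. Let $\kappa_i(x_i)=p_ix_i+q_i(1-x_i)$ with $p,q\ge0$, and let $\beta>0$ and $0<\eta\le1$. With $O(n^3/\eta^2)$ operations, one can either conclude that $\kappa(x)>\beta$ for all $x\in S$, or find $y\in S$ such that*
$$\kappa(y)\le\min\Big\{\beta,\ \min_{x\in S}\kappa(x)\Big\}+\eta\beta .$$

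*Proof* Let $\delta=\eta\beta/n$, $K=\lfloor n/\eta\rfloor+n$, and $\hat\kappa_i=\lceil\kappa_i/\delta\rceil$. The functions $\hat\kappa_i$ take nonnegative integer values and satisfy the hypothesis of Theorem 1(a). Moreover,
$$\kappa\le\delta\hat\kappa\le\kappa+\eta\beta.\tag{3}$$

We compute the intervals $J_v(k)$ associated with $\hat\kappa$ for $k=0,\dots,K$. At a leaf, $J_i(k)$ requires one interval operation over $\{x_i\in[0,1]\mid\kappa_i(x_i)\le k\delta\}$. At any other node, only the $k+1$ splits of $k$ into nonnegative integers are needed in (1). The union of the corresponding ranges is an interval, so it is determined by their extreme endpoints. The total number of operations is $O(nK^2)$.

By (3), $\kappa(x)\le\beta$ implies $\hat\kappa(x)\le K$. Hence, if the root interval for budget $K$ is empty, then $\kappa>\beta$ on $S$.

Otherwise, let $k$ be the smallest budget for which the root interval is nonempty, and pick a value in it. Find a split in (1) whose range contains this value, find a preimage in the corresponding rectangle, and repeat at both children. This produces $y\in S$ with $\hat\kappa(y)=k=\min_S\hat\kappa$. By (3), $\kappa(y)\le\min_S\kappa+\eta\beta$. Also, $\kappa(y)\le\delta K\le\beta+\eta\beta$. □

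We now combine Proposition 1 with the multiplicative-weights method of Garg and Könemann [8]. We include the short analysis.

*Proof of Theorem 2* Let $s_1,\dots,s_{2n}$ be the functions $x_i$ and $1-x_i$. Define $\sigma_j=s_j(\bar x)$ if this number is positive, and $\sigma_j=\varepsilon(1-\varepsilon)$ otherwise. Let $\eta=\varepsilon/4$ and $D=\eta^{-2}\ln 2n$. Start with $w_j=1$ and $L_j=0$ for all $j$.

In iteration $t$, let $W=\sum_jw_j$, and apply Proposition 1 with
$$\kappa(x)=\sum_j w_j\,\frac{s_j(x)}{\sigma_j},\qquad\beta=(1+\eta)W .$$
If it concludes that $\kappa>\beta$ on $S$, return the inequality $\kappa(x)\ge\beta$. This is outcome (i), since $\kappa(\bar x)\le W$.

Otherwise, we obtain $y^t\in S$ with $\kappa(y^t)\le(1+\eta)^2W$. Let $a_j=s_j(y^t)/\sigma_j$ and $\lambda_t=1/\max_ja_j$. Add $\lambda_ta_j$ to $L_j$, and multiply $w_j$ by $1+\eta\lambda_ta_j$. Stop when $L=\max_jL_j\ge D$. Each iteration adds $1$ to some $L_j$, so there are at most $2nD+1$ iterations. This gives the stated operation count.

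Suppose that no inequality was returned, and let $\Lambda=\sum_t\lambda_t$. Iteration $t$ increases $W$ by $\eta\lambda_t\kappa(y^t)$, so the final weights satisfy
$$\sum_jw_j\le2n\exp\big(\eta(1+\eta)^2\Lambda\big).$$
They also satisfy $w_j\ge(1+\eta)^{L_j}$, because $1+\eta s\ge(1+\eta)^s$ for $s\in[0,1]$. Since $\ln(1+\eta)\ge\eta-\eta^2$ and $\ln2n\le\eta^2L$, we obtain $(1-2\eta)L\le(1+\eta)^2\Lambda$. Therefore $(1-\varepsilon)L\le\Lambda$.

The point $y=\sum_t\lambda_ty^t/\Lambda$ has $s_j(y)/\sigma_j=L_j/\Lambda$. Hence $(1-\varepsilon)s_j(y)\le\sigma_j$ for all $j$. For either choice of $\sigma_j$, this gives $s_j(y)-s_j(\bar x)\le\varepsilon$, so $\|y-\bar x\|_\infty\le\varepsilon$. If $\bar x$ is interior, the same inequalities read $(1-\varepsilon)y_i\le\bar x_i\le(1-\varepsilon)y_i+\varepsilon$, which is (2). □

**Corollary 1** *Consider a single-use system, $c\ne0$, and $0<\varepsilon<1$. With $O(n^3/\varepsilon^2)$ operations, one can either conclude that $S=\emptyset$, or find $y\in S$ with $c^Ty\le\min_{x\in S}c^Tx+\varepsilon\|c\|_1$.*

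*Proof* Apply Proposition 1 with $\kappa(x)=c^Tx-\min_{z\in X}c^Tz$, $\beta=\|c\|_1$ and $\eta=\varepsilon$. □

**Corollary 2** *Let $f$ be a single-use function on $X$ with range $[f^L,f^U]$, let $\bar x$ be an interior point of $X$, and let $0<\varepsilon<1$. The convex and concave envelopes of $f$ at $\bar x$ can each be computed within $2\varepsilon(f^U-f^L)$ by $\lceil\log_2(1/\varepsilon)\rceil$ applications of Theorem 2.*

*Proof* It suffices to treat the convex envelope, with $[f^L,f^U]=[0,1]$. The set $\{(x,t)\in X\times[0,1]\mid t-f(x)\ge0\}$ is single-use. Apply Theorem 2 to $(\bar x,\bar t)$, where $0<\bar t<1$. In case (i), $(\operatorname{conv}f)(\bar x)>\bar t$. In case (ii), $(\bar x,\bar t)=(1-\varepsilon)(y,t)+\varepsilon(z,t')$ with $t\ge(\operatorname{conv}f)(y)$, $z\in X$ and $t'\ge0$. Convexity then gives $(\operatorname{conv}f)(\bar x)\le\bar t+\varepsilon$. The result follows by bisection on $\bar t$. □

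Theorem 2 also yields cuts for constraints with repeated variables. Give each occurrence its own copy of the variable, and call the resulting single-use set $\hat S$. Any method that builds a convex relaxation of $\hat S$ and then identifies the copies, as the recursion of [13] does, is dominated by the relaxation that uses $\operatorname{conv}(\hat S)$. Theorem 2 separates over $\operatorname{conv}(\hat S)$, with the accuracy measured in the space of the copies. Methods that exploit the repetitions can be stronger.

The next example, a standard reduction, shows the limits of these results.

*Example 2* Let $a_1,\dots,a_n$ and $b\le\sum_ia_i$ be positive integers, and let $S=\{x\in X\mid\sum_ia_ix_i^2\ge b\}$. If some subset of the $a_i$ sums to $b$, then $\min_Sa^Tx=b$. Conversely, let $x\in S$ satisfy $a^Tx\le b+\frac14$. Then $a^Tx\ge b$ and $\sum_ia_ix_i(1-x_i)\le\frac14$. A nearest binary point $z$ satisfies $\sum_ia_i|x_i-z_i|\le\frac12$, so $a^Tz=b$.

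It is therefore NP-hard to achieve the accuracy of Corollary 1 when $\varepsilon$ is encoded in binary. If we add the constraint $a^Tx\le b$, so that each variable is used twice, it is NP-hard even to decide whether the set is empty. □

## 3 Application to Linear Formulations

In this section, a sum of any number of terms, with no bounds on its partial sums, counts as one node. The *depth* of a system is the largest number of non-leaf nodes on a path from the root to a leaf. After taking logarithms, an inequality or equation between monomials over a positive box has depth one.

The *size* of a polytope is the least number of inequalities in a linear extended formulation of it. By disjunctive programming [1], the convex hull of $M$ polytopes of size at most $M$ has size at most $M(M+1)$. We write $C$ for the cube $[-1,1]^k$ of the appropriate dimension.

Bienstock [3] approximated knapsack sets by enumerating the largest items. Theorem 1(b) lets us apply that idea to equations, and thus carry it through operations that are not monotone.

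**Theorem 3** *Consider a single-use system of depth $d$. Let $0<\varepsilon<1$ and $m=\lceil2(d+1)/\varepsilon\rceil$. There is a polytope $Q$ of size at most $(n+m)^{3(4m+2)^d}$ such that*
$$\operatorname{conv}(S)\subseteq Q\subseteq\operatorname{conv}(S)+\varepsilon C .$$

*Proof* We may assume that $S\ne\emptyset$. An $(e,M)$-*cover* of a node $v$ is a family of at most $M$ pairs $(I,Q)$, where $I$ is a nonempty compact interval and $Q$ is a nonempty polytope of size at most $M$, such that:

1. for each $x\in S_v$, some pair has $f_v(x)\in I$ and $x\in Q$;
2. for each pair and each $t\in I$, we have $Q\subseteq\operatorname{conv}\{x\in S_v\mid f_v(x)=t\}+eC$.

Below, pairs with an empty member are discarded. Let $\delta=\varepsilon/(d+1)$. At leaf $i$, divide $[0,1]$ into $m$ equal segments $Q$, and take $I=\varphi_i(Q)\cap B_i$. This is a $(\delta,n+m)$-cover.

We show that, for $M\ge n+m$, a node whose children have $(e,M)$-covers has an $(e+\delta,M^{4m+2})$-cover. The theorem then follows by taking the convex hull of the polytopes at the root. Number the children $1,\dots,k$.

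If $k\le m$, choose a pair $(I_i,Q_i)$ for each child in all possible ways, and form
$$\big(\varphi_v(I_1\times\dots\times I_k)\cap B_v,\ Q_1\times\dots\times Q_k\big).$$
Both properties hold, since convexification commutes with Cartesian products.

Now let $k>m$, so that $f_v=h=\sum_if_i$. Let $P=\prod_iS_i$, and write $x_i$ for the block of variables of child $i$. By shifting, assume that $\min_{S_i}f_i=0$. For a pair $\pi=(I,Q)$, write $r_\pi=\min I$ and $Q_\pi=Q$. Property 2 implies that $r_\pi\ge0$.

A *pattern* consists of a set $A$ of $m$ children, a pair $\pi_i$ for each $i\in A$, and an integer $j\in\{0,\dots,k\}$. Define
$$\rho=\min_{i\in A}r_{\pi_i},\qquad\tau=\sum_{i\in A}r_{\pi_i}+j\rho .$$
Let $R$ be the set of $x$ for which there are numbers $s_i$ satisfying
$$x_i\in Q_{\pi_i}\ \ (i\in A),\qquad(x_i,s_i)\in\operatorname{conv}\bigcup_{\pi:\,r_\pi\le\rho}Q_\pi\times\{r_\pi\}\ \ (i\notin A),\qquad\sum_{i\notin A}s_i\le(j+1)\rho,$$
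where $\pi$ ranges over the cover of child $i$.

Each $x\in P$ belongs to $R$ for some pattern with $\tau\le h(x)$. To see this, choose pairs $\pi_i$ for all children by Property 1, and let $A$ index the $m$ largest values $r_{\pi_i}$. Take $j=\lfloor\sum_{i\notin A}r_{\pi_i}/\rho\rfloor$ if $\rho>0$, and $j=0$ otherwise.

We claim that every pattern satisfies
$$R\subseteq\operatorname{conv}\{x\in P\mid h(x)\le\tau\}+(e+\delta)C.\tag{4}$$
The convex multipliers of a point of $R$ belong to a product of simplices cut by one inequality. Each vertex of this polytope is a vertex of the product or lies on one of its edges. Along an edge, $\sum_is_i$ changes by at most $\rho$. Hence $R$ lies in the convex hull of products $\prod_{i=1}^kQ_{\pi_i}$ that use the prescribed pairs on $A$ and have $\sum_{i=1}^kr_{\pi_i}\le\tau+2\rho$.

By Property 2, each such product lies within $eC$ of the convex hull of the points $y\in P$ with $f_i(y_i)=r_{\pi_i}$ for all $i$. Given such a $y$, choose two distinct members of $A$ uniformly at random, and replace their blocks by minimizers of the corresponding $f_i$ over $S_i$. This decreases $h$ by at least $2\rho$, so the new point satisfies $h\le\tau$. Its expectation differs from $y$ by at most $2/m\le\delta$ in each coordinate. This proves (4).

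The same construction for $-h$ gives polytopes $R'$ and numbers $\tau'$ with
$$R'\subseteq\operatorname{conv}\{x\in P\mid h(x)\ge\tau'\}+(e+\delta)C,$$
and each $x\in P$ belongs to some $R'$ with $\tau'\ge h(x)$. Take all pairs $([\tau,\tau']\cap B_v,\ R\cap R')$. Property 1 is clear. Property 2 follows from Theorem 1(b), applied to the single-use system with feasible set $P$ and root function $h$.

There are at most $(nM)^m(n+1)\le M^{2m+1}$ patterns of each kind, and $R\cap R'$ has size at most $2nM(M+1)+2$. This gives the required cover. □

## 4 Formulations for Unbounded Depth

We say that $Q\subseteq\mathbb R^n$ has a *formulation of size $s$* if it is the projection of a set defined by at most $s$ polynomial inequalities of degree at most two, with at most $s$ additional variables and arbitrary real coefficients. Up to a polynomial change in $s+n$, this includes linear, second-order cone and semidefinite formulations, with or without binary variables. Logarithms are to base two.

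**Theorem 4** *Let $0<\gamma<1$, and let $n$ be sufficiently large. There is a single-use function $f$ on $X$, built from sums and nondecreasing continuous piecewise-linear univariate functions, such that $S=\{x\in X\mid f(x)\le1\}$ is nonempty and has the following property. If $Q\supseteq S$ has a formulation of size at most*
$$2^{(\log n)^{(\gamma^2/30)\log\log n}},$$
*then $Q$ contains a nonzero $p\in\{0,1\}^n$ such that*
$$\max_{x\in S}p^Tx\le2^{-(\log n)^{1-\gamma}}\,p^Tp .$$

Thus $p$ is at $\ell_\infty$-distance $1-o(1)$ from $\operatorname{conv}(S)$. For the objective $p^Tx$, the relaxation $Q$ is no better than the box.

The proof is by counting, as for the 0/1 polytopes in [16, 5], so it does not single out $f$. Balcan and Harvey [2] constructed matroids that resist approximation in a similar way. Our univariate functions have very many breakpoints. By Theorem 3, this alone is no obstacle to a small formulation, and the depth is essential.

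**Lemma 1** *Let $p_1,\dots,p_N\in\mathbb R^n$. Assume that, for each $Z\subseteq\{1,\dots,N\}$, some set with a formulation of size $s$ contains $p_z$ exactly when $z\in Z$. Then $N\le(s+n)^{O(1)}$.*

*Proof* A formulation is specified by $K=O(s(s+n)^2)$ coefficients. Membership of $x$ is expressed with $s$ existential variables and $s$ polynomials that have degree at most three in the variables and coefficients together. By quantifier elimination [15], it is equivalent to a quantifier-free formula with $P$ polynomial conditions of degree at most $D$, where $\log P$ and $\log D$ are at most $(s+n)^{O(1)}$. A family of sets that is defined by such a formula with $K$ parameters has Vapnik–Chervonenkis dimension $O(K\log(2PD))$; see [9]. □

We first work with binary inputs, which we identify with subsets. An *additive formula* is a tree that uses each input once and whose operations have the form $g(a_1(u_1)+\dots+a_k(u_k))$. Here, $g$ and the $a_i$ are nondecreasing functions on finite sets of reals. We need a formula that takes many different values, each of which is preserved when a small fraction of the input is deleted.

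An $(n,m,\theta)$-*ladder* consists of an additive formula $F:\{0,1\}^n\to\{0,\dots,2^m-1\}$, with integer-valued functions $a_i$, and of nonempty sets $A_0,\dots,A_{2^m-1}$ of equal cardinality. We require that $F(A_z)\le z$, and that
$$Y\subseteq A_z\ \text{ and }\ F(Y)<z\quad\Longrightarrow\quad|A_z\setminus Y|\ge\theta|A_z| .$$

Let $q=2^\ell$ with $\ell\ge1$. On the inputs $0,\dots,q-1$, the formula $F(Y)=\min\{q-1,\sum_{z\in Y}z\}$ and the sets $A_z=\{z\}$ form a $(q,\ell,1)$-ladder. The next construction recovers a number from short hashes by repeatedly advancing to the next admissible candidate, in the manner of the leapfrog join [18].

**Lemma 2** *If there is an $(n,m,\theta)$-ladder, then there is a $(4mq^2n,\ \ell m,\ \theta/8)$-ladder.*

*Proof* Let $U=q^m$. Write $u\in\{0,\dots,U-1\}$ in base $q$, with digits $u_1,\dots,u_m$ and the most significant digit first. Identify the digits with $\mathbb F_2^\ell$, and let $\mathcal H$ be the set of the $2q$ affine maps $b:\mathbb F_2^\ell\to\mathbb F_2$. For distinct digits $i$ and $j$, exactly a quarter of these maps have $b(i)=0$ and $b(j)=1$. For $b\in\mathcal H$ and $w\in\{0,\dots,2^m-1\}$, define
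$$h_b(u)=\sum_{k=1}^mb(u_k)2^{m-k},\qquad\psi_b(u,w)=\min\{u'\ge u\mid h_b(u')\ge w\ \text{ or }\ u'=U-1\}.$$

First, we show that $\psi_b$ has the required form. Let
$$a'(w)=(2U)^w,\qquad a(u)=\sum_{u'<u}\big(a'(h_b(u'))+1\big),\qquad g(s)=\max\{u\le U-1\mid a(u)\le s\},$$
and let $u^*=\psi_b(u,w)$. Every $u'$ with $u\le u'<u^*$ has $h_b(u')\le w-1$, and there are fewer than $U$ of them. Hence $a(u^*)\le a(u)+a'(w)$. If $u^*<U-1$, then $h_b(u^*)\ge w$, so $a(u^*+1)>a(u)+a'(w)$. Therefore $\psi_b(u,w)=g(a(u)+a'(w))$.

The new formula $F'$ starts from the state $u=0$ and performs $2mq$ rounds. Each round has one step for each $b\in\mathcal H$. That step replaces $u$ by $\psi_b(u,w)$, where $w$ is the value of a fresh copy of $F$. The output is the final state. There are $4mq^2$ steps. The set $A'_z$ consists of $A_{h_b(z)}$ in each copy that is used with $b$.

Let $Y\subseteq A'_z$. By monotonicity, $w\le h_b(z)$ at each step. The state is therefore nondecreasing and never exceeds $z$. In particular, $F'(A'_z)\le z$.

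Assume now that $F'(Y)<z$, and call a step *damaged* if $w<h_b(z)$. For $u<z$, the *prefix* of $u$ is its string of digits up to and including the first digit that differs from that of $z$. There are fewer than $mq$ prefixes, and the numbers with a given prefix form an interval. Hence the prefix of the state stays constant throughout each of at least $mq$ rounds.

Consider such a round, and let the prefix have length $k$. A quarter of the maps have $b(u_k)=0$ and $b(z_k)=1$. For such a map, every $u'$ with this prefix satisfies $h_b(u')<h_b(z)$. The state $u'$ after the step has this prefix, and $u'<U-1$. Thus $w\le h_b(u')<h_b(z)$, and the step is damaged.

At least an eighth of all steps are therefore damaged. In each of them, $Y$ omits at least a fraction $\theta$ of $A_{h_b(z)}$. □

*Proof of Theorem 4* Let $\lambda=\log n$, and set
$$\ell=\lceil\lambda^{\gamma/3}\rceil,\qquad k=\Big\lfloor\frac\gamma9\log\lambda\Big\rfloor,\qquad L=\Big\lfloor\frac{\lambda}{(3k+2)\ell}\Big\rfloor .$$
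For large $n$, we have $4\ell^k\le q=2^\ell$. Applying Lemma 2 $k$ times to the $(q,\ell,1)$-ladder gives a ladder with at most $q^{3k+1}$ inputs, with $\theta=8^{-k}\ge\lambda^{-\gamma/3}$, and with $N$ values, where
$$\log N=\ell^{k+1}\ge\lambda^{(\gamma^2/27)\log\lambda}.\tag{5}$$

First, we encode an arbitrary set $Z\subseteq\{0,\dots,N-1\}$. Let $a_Z(v)=v$ if $N-1-v\in Z$, and $a_Z(v)=v+1$ otherwise. This function is nondecreasing. Take two copies of the ladder, with values $u$ and $v$, and say that an input *passes* if $u+a_Z(v)\le N-1$. Let $D_z$ consist of $A_z$ in the first copy and $A_{N-1-z}$ in the second. If $z\in Z$, then $D_z$ passes. If $z\notin Z$ and $Y\subseteq D_z$ passes, then $u<z$ or $v<N-1-z$, and so
$$|Y|\le(1-\theta/2)|D_z|.\tag{6}$$

Next, we convert this test into an additive formula $E_Z$ on inputs in $\{0,1,2\}$. It returns $0$ if all inputs are $0$, returns $2$ if some input is $2$ or the test fails, and returns $1$ otherwise. To do so, give each node a new least value $\bot$, taken when all inputs below it are $0$, and a new greatest value $\top$, taken when one of them is $2$. In all other cases, the node keeps its original value.

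We check that the operations remain additive. In $g(\sum_{i=1}^ra_i(u_i))$, normalize each $a_i$ to vanish at the least original value of $u_i$, and let $M$ be the largest original sum. Set $a_i(\bot)=-1/(r+1)$ and $a_i(\top)=M+2$. The sum takes its least value exactly when all arguments are $\bot$, and it exceeds $M$ exactly when some argument is $\top$. Otherwise, its ceiling is the original sum. The new value of the node is thus a nondecreasing function of the sum. At the root, map $\bot$ to $0$, passing to $1$, and both failing and $\top$ to $2$.

Now, we amplify (6). Let $E_Z^1=E_Z$, and obtain $E_Z^{j+1}$ by replacing each input of $E_Z$ with a fresh copy of $E_Z^j$. The inputs of $E_Z^L$ are indexed by $L$-tuples, and there are at most $(2q^{3k+1})^L\le n$ of them. Let $\zeta=(1-\theta/2)^L$.

If $z\in Z$, then $E_Z^L$ has value $1$ on the Cartesian power $D_z^L$. Suppose that $z\notin Z$, that $Y\subseteq D_z^L$ is nonempty, and that $E_Z^L(Y)\le1$. Then each inner copy has value at most $1$, and the set of copies that meet $Y$ passes the test. By (6) and induction on $L$,
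$$|Y|\le\zeta|D_z^L|.\tag{7}$$

Extend all univariate functions in $E_Z^L$ to nondecreasing continuous piecewise-linear functions on $\mathbb R$. Let $f_Z(x)$ be the value of the resulting formula on the inputs $\min\{1,x_i/\zeta\}$, ignoring any unused variables. Let $S_Z=\{x\in X\mid f_Z(x)\le1\}$, which contains $0$, and let $p_z$ be the incidence vector of $D_z^L$.

If $z\in Z$, then $p_z\in S_Z$. If $z\notin Z$ and $x\in S_Z$, then, by monotonicity, (7) applies to $Y=\{i\in D_z^L\mid x_i\ge\zeta\}$. Hence
$$p_z^Tx\le2\zeta\,p_z^Tp_z .$$
Since $\theta L=\Omega(\lambda^{1-2\gamma/3}/\log\lambda)$, we have $2\zeta\le2^{-\lambda^{1-\gamma}}$ for large $n$.

Assume that no $f_Z$ has the property stated in the theorem, and let $s$ be the size bound in the statement. Then each $S_Z$ has a superset with a formulation of size $s$ that contains $p_z$ exactly when $z\in Z$. Lemma 1 gives $\log N=O(\log(s+n))$, which contradicts (5) for large $n$. □

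The sets of Theorem 4 are single-use, so Theorem 2 separates over their convex hulls to accuracy $\varepsilon$ with polynomially many interval operations. For deep expressions, cuts generated on demand can therefore achieve what no formulation of quasi-polynomial size can. We do not know whether the size bound in Theorem 4 is tight, or whether a similar bound holds when the operations are restricted to arithmetic, powers, exponentials and logarithms.
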